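# Bayesian Persuasion for Eradicating SIS Epidemics: Optimal Extinction Times under Hidden Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether information alone can eradicate a stochastic susceptible-infected-susceptible (SIS) epidemic among $N$ agents. A sender who observes the infection states commits to private signals. The agents learn only from these signals, remember all of them, and choose partially effective protection to maximize their instantaneous expected utility. Infected agents prefer protection. We first show that persuasion eradicates the disease in expected time polynomial in $N$ on every undirected network where mandatory protection would place it below the spectral threshold by a fixed margin. We then consider a well-mixed population with a large outbreak that protection by infected agents alone cannot stop. If the prevalence is public, every signaling scheme needs exponential time. If it is withheld, the threshold between polynomial and exponential time is that of a mandate, and on the exponential side the growth rates agree. On the polynomial side, assuming that uninformed agents do not protect, we determine the optimal time over all dynamic schemes. It is $N^{\kappa+o(1)}$ when an explicit constant $\kappa$ is nonnegative, and $\Theta(\log N)$ otherwise.

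## I. Introduction

An SIS epidemic in a finite population eventually dies out, and a basic aim of control is to make this happen soon. The extinction time is logarithmic in the population size below the epidemic threshold and can be exponential above it [1], [2]. Curing policies and contact restrictions that secure fast extinction have been designed in [3], [4]. They presume an authority that can impose its decisions.

An authority that runs a risk-notification application can only inform. Hota, Satapathi and Maitra [5] modeled this situation as Bayesian persuasion [6]: agents who do not know their infection state receive a noisy signal and decide whether to protect. Maitra, Hota and Paré [7] found the best static binary signal in this model, for truthful alerts to infected agents and sufficiently costly protection. They studied dynamic signals numerically, for agents following a learning dynamics, and left an analytical solution open. Recommendations that minimize the prevalence one step ahead were derived in [8]. Other works design signals about an exogenous level of risk [9], [10].

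In [5], [7] the population is a continuum and its infected proportion is known to everyone. This limits what persuasion can do. A false alarm is obeyed only if it is pooled with enough true alarms, so few susceptible agents can be persuaded when few agents are infected. Persuasion thus appears to fail just when eradication comes within reach.

In this work, we show that this obstacle disappears when the population is finite and the sender may withhold the prevalence. We keep the myopic payoffs of [5], [7], under which infected agents prefer protection. The agents are Bayesian, have perfect recall, and learn only from the sender. We prove three results.

- On any network, persuasion can reproduce a mandate of length $T$ with probability of order $e^{-\gamma T}/N$, where $\gamma$ is the recovery rate. This yields polynomial extinction time on undirected networks where the mandate is below the spectral threshold by a fixed margin (Theorem 1).
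- Consider a large outbreak in a well-mixed population that stays endemic when only infected agents protect. Public prevalence forces exponential extinction time. Hidden prevalence attains the threshold of the mandate and, above it, the mandate's exponential rate (Theorem 2).
- Suppose in addition that the mandate is subcritical and that uninformed agents do not protect. We find the exact exponent of the optimal extinction time over all dynamic schemes (Theorem 3). The same exponent governs the integral of the prevalence, which is the objective of [7] over an infinite horizon.

Several ingredients have precedents. Holding a receiver's belief at the point of indifference is standard in dynamic persuasion [11], [12]. Hiding a rare branch among genuine recommendations is used in incentivized exploration [13], and correlating private signals with given marginals is studied in [14]. For SIS epidemics in a *given* randomly switching environment, a power law for the extinction time was conjectured by Bacaër and proved by Prodhomme and Strickler [15]. Here the sender must create such an environment through equilibrium behavior. Our contribution is to construct it, and to prove that no other scheme has a smaller exponent.

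## II. Stochastic SIS Epidemic under Bayesian Persuasion

Agent $i\in\{1,\dots,N\}$ is infected at time $t$ if $X_i(t)=1$ and susceptible if $X_i(t)=0$. We write $Y=\sum_iX_i$ and $y=Y/N$. The agent chooses $a_i(t)\in[0,1]$, where $1$ is protection, $0$ is no protection, and intermediate values are mixed actions. For a nonnegative contact matrix $A$, the force of infection on agent $i$ is
$$
\lambda_i=\sum_jA_{ij}X_j\big[\beta_{\mathtt U}-(\beta_{\mathtt U}-\beta_{\mathtt P})a_j\big],\qquad 0<\beta_{\mathtt P}<\beta_{\mathtt U}.
$$
A susceptible agent is infected at rate $(1-(1-\alpha)a_i)\lambda_i$, where $\alpha\in(0,1)$. An infected agent recovers at rate $\gamma>0$.

The payoffs are those of [5], [7]. Protection costs $C_{\mathtt P}>0$, an unprotected infected agent pays $C_{\mathtt U}$, and becoming infected causes a loss $L>0$. The gain of agent $i$ from protecting is therefore
$$
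G_i=X_iD-(1-X_i)s(\lambda_i),\qquad D:=C_{\mathtt U}-C_{\mathtt P},\quad s(\lambda):=C_{\mathtt P}-(1-\alpha)L\lambda. \tag{1}
$$

**Assumption 1.** Infected agents prefer protection, i.e., $D>0$.

A *scheme* consists of a filtration $(\mathcal F_t)$ in which $X$ is adapted and has the above transition intensities, filtrations $\mathcal H^i_t\subseteq\mathcal F_t$, and actions $a_i$ that are progressively measurable for $(\mathcal H^i_t)$. Here $\mathcal H^i_t$ is everything agent $i$ has been told up to time $t$. The scheme is *persuasive* if, for every $i$ and almost every $t$,
$$
a_i(t)\,\mathbb E[G_i(t)\mid\mathcal H^i_t]\ \ge\ 0\ \ge\ (1-a_i(t))\,\mathbb E[G_i(t)\mid\mathcal H^i_t]\quad\text{a.s.} \tag{2}
$$
These are the complementarity conditions of [7], with the posterior computed from the agent's whole history. The scheme and the law of $X(0)$ are common knowledge.

Our lower bounds cover all signal alphabets, all correlations and all equilibria. For the upper bounds we construct a signaling rule together with an equilibrium, and the sender uses only the observed path of $X$ and private randomization.

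The sender is interested in
$$
\tau:=\inf\{t:Y(t)=0\},\qquad J:=\mathbb E\int_0^\infty y(t)\,dt\ \le\ \mathbb E\tau .
$$
We denote the infima of $\mathbb E\tau$ and $J$ over persuasive schemes by $\tau^\star_N$ and $J^\star_N$. The benchmark is the *mandate*, which imposes $a_i\equiv1$ regardless of (2). Let $p(T)$ be the probability that the epidemic under the mandate, started with everyone infected, is extinct at time $T$.

We call an agent *informed* if it is told at each instant whether $G_i>0$ and protects exactly then. An agent is notified when it becomes informed, so an informed agent always satisfies (2).

The *drift* of a process is the density of its compensator. We use Bernstein's inequality [16]: a martingale started at zero, with jumps at most $b$ in size and predictable variation at most $v$, reaches $x$ in absolute value with probability at most $2e^{-x^2/(2v+2bx)}$.

## III. Eradication on General Networks

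The sender works in rounds of length $T$ and publishes $X$ at the start of each round. Earlier messages then become irrelevant, so it suffices to design one round from a known state. Set
$$
M:=\frac{2N}{\alpha},\qquad \varepsilon:=\Big(1+\frac{MC_{\mathtt P}e^{\gamma T}}{D}\Big)^{-1}.
$$

**Lemma 1.** *Suppose Assumption 1 holds. For every $A$, $T$ and known initial state, there is a persuasive scheme on $[0,T]$ with $\mathbb P(\tau\le T)\ge\varepsilon p(T)/2$.*

*Proof.* Each agent is *quiet*, *alarmed* or informed. Initially infected agents start alarmed, and the others start quiet. An alarmed agent protects. A quiet agent receives no messages and plays $w_i(t)$, where the function $w:[0,T]\to[0,1]^N$ is chosen below. The sender secretly selects one of two modes.

- *Genuine mode, with probability $1-\varepsilon$.* A quiet agent is alarmed when it becomes infected. An alarmed agent becomes informed when it recovers. Let $S_i(t)$ be the probability that $i$ is quiet at time $t$ in this mode.
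- *Covert mode, with probability $\varepsilon$.* The sender draws independent times $\theta_i\in[0,T]\cup\{\infty\}$ with $\mathbb P(\theta_i>t)=S_i(t)^M$. Agent $i$ is alarmed from $\theta_i$ until $T$. If it is infected while still quiet, it becomes informed instead.

In both modes, quiet agents are susceptible and all infected agents protect.

*Alarmed agents.* Consider an agent alarmed at time $u$ and still alarmed at time $t$. In the genuine mode this history has probability $e^{-\gamma(t-u)}|dS_i(u)|$, and $G_i(t)=D$. In the covert mode it has probability at most $|d(S_i^M)(u)|\le M|dS_i(u)|$, and $G_i(t)\ge-C_{\mathtt P}$. For an initially infected agent, read $|dS_i|$ as a unit mass at zero. Since $(1-\varepsilon)e^{-\gamma T}D=\varepsilon MC_{\mathtt P}$, condition (2) holds.

*Quiet agents.* The set $\mathcal W$ of measurable functions $w$ is convex, compact and metrizable in the weak-$*$ topology of $L^\infty$. Let
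$$
\Gamma_i(t;w):=\mathbb E[G_i(t)\mathbf 1\{i\text{ is quiet at }t\}].
$$
In the genuine mode, the states and statuses form a finite Markov chain with rates affine in $w(t)$. If $w^n\to w$, the distributions of these chains are uniformly Lipschitz in $t$, and every uniform limit solves the forward equation for $w$. Hence they converge uniformly.

For initially susceptible agents, the hazards $h_i=-\dot S_i/S_i$ are uniformly bounded and their integrals converge, so they converge weak-$*$. The covert chain has rates affine in $(w,h)$, and the same argument applies to it. Thus $\Gamma_i$ is continuous from $\mathcal W$ to $C[0,T]$.

It follows that the correspondence
$$
w\mapsto\arg\max_{w'\in\mathcal W}\sum_i\int_0^Tw_i'(t)\Gamma_i(t;w)\,dt
$$
has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [17], it has a fixed point. With this $w$, quiet agents satisfy (2).

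*Extinction.* Construct both modes from Poisson recovery clocks of rate $\gamma$ and Poisson arrows $j\to i$ of rate $\beta_{\mathtt P}A_{ij}$. Each arrow carries a uniform mark in $[0,1]$ and transmits if the mark is at most $1-(1-\alpha)a_i$. The mandate process $X^{\mathtt M}$, started from the same state, uses the marks at most $\alpha$. In particular, $X\ge X^{\mathtt M}$.

Let $\sigma_i$ be the first time an arrow reaches $i$ from an agent infected in $X^{\mathtt M}$, with $\sigma_i=0$ if $i$ is initially infected. Let $F_i$ be its distribution function on $[0,\infty]$. The mark of this arrow is at most $\alpha$ with probability $\alpha$, independently of $\sigma_i$. Hence $S_i(t)\le1-\alpha F_i(t)$. Since $F_i(\sigma_i)$ stochastically dominates a uniform variable,
$$
\mathbb P(\sigma_i\le T,\ \theta_i>\sigma_i)\le\mathbb E\,e^{-\alpha MF_i(\sigma_i)}\le\frac1{\alpha M}=\frac1{2N}.
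$$
So the event $\mathcal A$ that $\theta_i\le\sigma_i$ for all $i$ with $\sigma_i\le T$ has probability at least $1/2$. On $\mathcal A$, every agent in the covert mode is protected from its first exposure onward. Induction over the arrows gives $X=X^{\mathtt M}$ on $[0,T]$ almost surely.

Given the times $\theta_i$, both $\mathcal A$ and $\{X^{\mathtt M}(T)=0\}$ are preserved by deleting arrows and by adding recoveries. Two such events are positively correlated, by the Harris–FKG inequality for Poisson processes [18, Theorem 20.4]. The second has probability at least $p(T)$. Their intersection therefore has probability at least $p(T)/2$. ∎

**Theorem 1.** *Suppose Assumption 1 holds. For every nonnegative $A$, every initial law and every $T>0$,*
$$
\tau_N^\star\le\frac{2T}{p(T)}\Big(1+\frac{2NC_{\mathtt P}}{\alpha D}e^{\gamma T}\Big). \tag{3}
$$
*If $A$ is symmetric with spectral radius $\rho(A)$ and $g:=\gamma-\alpha\beta_{\mathtt P}\rho(A)>0$, then*
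$$
\tau_N^\star\le\frac{4\log(2N)}{g}\Big(1+\frac{C_{\mathtt P}}{\alpha D}(2N)^{1+\gamma/g}\Big). \tag{4}
$$

*Proof.* Repeating the round of Lemma 1 gives (3). For (4) we use the linear bound of [2]. Under the mandate, $\frac{d}{dt}\mathbb EX\le(\alpha\beta_{\mathtt P}A-\gamma I)\mathbb EX$, so
$$
1-p(T)\le\mathbf 1^\top e^{(\alpha\beta_{\mathtt P}A-\gamma I)T}\mathbf 1\le Ne^{-gT}.
$$
Take $T=g^{-1}\log(2N)$. ∎

**Remark 1.** Some public surveillance can be tolerated. Suppose $C_{\mathtt P}\ge(1-\alpha)L\beta_{\mathtt P}\max_i\sum_jA_{ij}$, so that $w=0$ is optimal whatever quiet agents learn. At each integer time, let a public report be drawn from a law depending on $X$, with likelihood ratio at most $e^\ell$ between any two states. The number of positives among a fixed number of tests with errors in both directions is an example. The reports in a round change the odds of the covert mode by a factor of at most $e^{\ell(T+1)}$. Thus (3) holds with $e^{\gamma T+\ell(T+1)}$ in place of $e^{\gamma T}$, and the resulting version of (4) is still polynomial for fixed $g$ and $\ell$.

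## IV. Public and Hidden Prevalence

From now on we work in the finite-population version of the setting of [7]. All parameters are fixed as $N\to\infty$.

**Assumption 2.** The population is well mixed, i.e., $A_{ij}=1/N$. Moreover, $\gamma<\beta_{\mathtt P}$, and $y(0)\ge y_0$ for a constant $y_0>0$.

All agents now face the same force of infection $\lambda(t)\in[\beta_{\mathtt P}y,\beta_{\mathtt U}y]$. Define
$$
\bar a:=\frac1N\sum_ia_i,\qquad q:=\frac1N\sum_ia_i(1-X_i),\qquad g_0:=\beta_{\mathtt P}-\gamma,\qquad g_1:=\gamma-\alpha\beta_{\mathtt P},
$$
$$
K:=1+\frac{D+(1-\alpha)L\beta_{\mathtt U}}{C_{\mathtt P}},\qquad V(R):=\log R-1+\frac1R .
$$
The total rate $B$ of new infections satisfies
$$
B\ge\beta_{\mathtt P}Y\big(1-y-(1-\alpha)q\big)\ge\alpha\beta_{\mathtt P}Y(1-y). \tag{5}
$$

Let $\varphi\ge0$ be a bounded variable known to all agents at time $t$. In a persuasive scheme, $\mathbb E[\varphi a_iG_i]\ge0$ for each $i$. Averaging over $i$ and using (1) gives
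$$
\mathbb E[\varphi\,(y+q)]\le K\,\mathbb E[\varphi\,y]. \tag{6}
$$
We first deduce that the two objectives of the sender have the same order.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. There is $c_0>0$ such that, for large $N$, every persuasive scheme satisfies $\mathbb E\tau\ge J\ge c_0(\mathbb E\tau+\log N)$.*

*Proof.* Let $m_0=2\gamma/g_0$ and $f(Y)=\sum_{j=1}^Y(j+m_0)^{-1}$. By (5), the drift of $f(Y)$ is
$$
\frac{B}{Y+m_0+1}-\frac{\gamma Y}{Y+m_0}\ \ge\ \frac{Y}{Y+m_0+1}\Big(\frac{g_0}2-\beta_{\mathtt P}(y+q)\Big). \tag{7}
$$
Using (6) with $\varphi=1$, we obtain
$$
\mathbb Ef(Y(t))-\mathbb Ef(Y(0))\ge\frac{g_0}{2(m_0+2)}\mathbb E[\tau\wedge t]-\beta_{\mathtt P}KJ .
$$
If $J$ is finite, then so is $\mathbb E\tau$, and $\mathbb Ef(Y(t))\to0$. The claim follows from $f(Y(0))\ge\log N-O(1)$. ∎

**Lemma 3.** *Suppose Assumption 2 holds, and let $R>1$ and $k\ge1$. If $\mathbb E[B(t)\mid Y(t)]\ge\gamma YR(1-ky)$ for almost every $t$, then $\mathbb E\tau\ge e^{(V(R)/k+o(1))N}$.*

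*Proof.* Set $n=\lfloor N(1-1/R)/k\rfloor$ and
$$
\pi_j=\prod_{l=1}^j\frac1{R(1-kl/N)},\qquad \phi(Y)=\sum_{j=Y}^{n-1}\pi_j .
$$
For $0<Y<n$, the drift of $\phi(Y)$ is $\gamma Y\pi_{Y-1}-B\pi_Y$, whose conditional mean given $Y$ is nonpositive. At $Y=n$ the drift is $\gamma n\pi_{n-1}$, and elsewhere it is zero. Also $\phi(0)\ge1$, while $\phi(Y(0))$ is exponentially small. Therefore
$$
\mathbb P(\tau\le t)\le\mathbb E\phi(Y(t))\le o(1)+\gamma N\pi_{n-1}t .
$$
A Riemann sum gives $\log\pi_{n-1}=-NV(R)/k+o(N)$. ∎

We say that *the prevalence is public* if $y(t)$ is $\mathcal H^i_t$-measurable for all $i$ and $t$. The quantity $\tau^\star_N$ is not subject to this restriction.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

1. *Every persuasive scheme with public prevalence has $\mathbb E\tau\ge e^{(V(\beta_{\mathtt P}/\gamma)/K+o(1))N}$.*
2. *If $\gamma>\alpha\beta_{\mathtt P}$, then $\tau_N^\star=O(N^{1+\gamma/g_1}\log N)$.*
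3. *If $\gamma<\alpha\beta_{\mathtt P}$, then $\tau_N^\star=e^{(V(\alpha\beta_{\mathtt P}/\gamma)+o(1))N}$.*

*Proof.* With public prevalence, $\varphi$ in (6) may be any nonnegative function of $Y$. Then (5) gives the hypothesis of Lemma 3 with $R=\beta_{\mathtt P}/\gamma$ and $k=K$, which proves part 1. Part 2 is (4) with $\rho(A)=1$.

For part 3, let $R=\alpha\beta_{\mathtt P}/\gamma$. The lower bound follows from (5) and Lemma 3 with $k=1$. By (3), it remains to show that $p(N^{2/3})\ge e^{-V(R)N-o(N)}$.

Under the mandate, $Y$ is a birth–death chain whose ratio of birth rate to death rate at $m$ is $R_m=R(1-m/N)$. Define a second chain by exchanging the two rates wherever $R_m>1$. Its ratio at $l$ is
$$
\min(R_l,1/R_l)\le e^{-|l-m^*|/N},\qquad m^*=N(1-1/R).
$$
The sum of $|l-m^*|$ over $j$ consecutive integers is at least $(j^2-1)/4$. The mean time of the second chain from $m$ to $m-1$ is therefore at most
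$$
\frac1{\gamma m}\sum_{j\ge0}e^{-(j^2-1)/(4N)}=O(\sqrt N/m).
$$
Hence it goes from $N$ to $0$ within time $N^{2/3}$ with probability $1-o(1)$.

The two chains have equal holding rates. With $z_m=\max(1,R_m)$, the likelihood ratio of the first to the second gains a factor $z_m$ at each step up from $m$, and $1/z_m$ at each step down from $m$. On a path from $N$ to $0$, pair each step up from $m$ with a step down from $m+1$. One step down from each level remains. Since $z_m\ge z_{m+1}$, the likelihood ratio is at least $\prod_{m=1}^Nz_m^{-1}=e^{-V(R)N+o(N)}$. ∎

The rate in part 3 is the classical rate for the mandate [1]. In the range $\alpha\beta_{\mathtt P}<\gamma<\beta_{\mathtt P}$, publishing the single number $y(t)$ changes the optimal time from polynomial to exponential.

## V. Optimal Dynamic Signal

We now determine the optimal order in this range. Without protection, the endemic prevalence is $y_{\mathtt U}:=1-\gamma/\beta_{\mathtt U}$ and the force of infection is $\lambda^*:=\beta_{\mathtt U}-\gamma$.

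**Assumption 3.** We have $\gamma>\alpha\beta_{\mathtt P}$ and $\gamma\,s(\lambda^*)>\lambda^*D$.

**Remark 2.** The second condition says that an agent without information strictly prefers not to protect in the uncontrolled endemic state. It is equivalent to $0<\mu_{\mathtt S}^{\min}<1$, where
$$
\mu_{\mathtt S}^{\min}=1-\frac{\lambda^*D}{\gamma\,s(\lambda^*)}
$$
is the constant of [5], [7] below which static alarms are ignored.

For $\lambda>0$ with $s(\lambda)>0$, define
$$
\omega(\lambda):=\frac{D}{s(\lambda)},\qquad \nu(\lambda):=\lambda(1+\omega(\lambda)),\qquad r(\lambda):=\gamma-\alpha\lambda\omega(\lambda).
$$
An agent tolerates $\omega$ false alarms per true alarm. An alarm that keeps it exactly indifferent switches on at rate $\nu$ and off at rate $r$. The exponent of interest is
$$
\kappa:=\frac{r(\lambda^*)}{g_1}-\frac{\nu(\lambda^*)}{g_0}
=\frac{\gamma(1-\alpha+\alpha\mu_{\mathtt S}^{\min})}{\gamma-\alpha\beta_{\mathtt P}}-\frac{\beta_{\mathtt U}-\gamma\mu_{\mathtt S}^{\min}}{\beta_{\mathtt P}-\gamma}. \tag{8}
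$$
Assumptions 1–3 are in force throughout this section.

### A. Lower Bound for All Schemes

An agent who remembers its signals cannot be kept alarmed for long, except with small probability. The next lemma quantifies this.

**Lemma 4.** *Let $\bar\lambda>\lambda^*$ satisfy $s(\bar\lambda)>0$, and let $u_0,u_1>0$ satisfy*
$$
r(\bar\lambda)/u_1-\nu(\bar\lambda)/u_0\ge1. \tag{9}
$$
*There is $t_0$ such that, for every constant $k$, all large $N$, every persuasive scheme and all $t_0\le t\le t'\le t+k\log N$,*
$$
\mathbb E\exp\int_t^{t'}\big(u_1\bar a-u_0(1-\bar a)\big)\le2+u_0/\bar\lambda .
$$

*Proof.* We first show that $\lambda$ rarely exceeds $\bar\lambda$. Write $\bar\lambda/\beta_{\mathtt U}=y_{\mathtt U}+3x$. The drift of $y$ is at most $\beta_{\mathtt U}y(y_{\mathtt U}-y)$, which is at most $-\lambda^*x$ when $y\ge y_{\mathtt U}+x$. Let $t_0=(2+x)/(\lambda^*x)$ and $t\ge t_0$.

By Bernstein's inequality, the martingale part of $y$ oscillates by at most $x$ on $[t-t_0,t]$, except with probability $e^{-\Omega(N)}$. In that case $y$ is below $y_{\mathtt U}+x$ somewhere in the interval, and afterwards cannot exceed $y_{\mathtt U}+2x+1/N$. Thus
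$$
\mathbb P(\lambda(t)>\bar\lambda)\le e^{-\Omega(N)}\quad\text{uniformly in }t\ge t_0. \tag{10}
$$

Now set
$$
\xi=\frac{u_0}{\bar\lambda},\qquad \chi=\frac{u_1+\alpha u_0}{s(\bar\lambda)},\qquad W_i(t')=\exp\int_t^{t'}\big(u_1a_i-u_0(1-a_i)\big).
$$
The drift of $W_i(1+\xi X_i)$ is $W_i\Phi_i$, where
$$
\Phi_i=(1+\xi X_i)\big(u_1a_i-u_0(1-a_i)\big)+\xi\big[(1-X_i)(1-(1-\alpha)a_i)\lambda-\gamma X_i\big].
$$
We claim that
$$
\Phi_i+\chi a_iG_i\le0\quad\text{whenever }\lambda\le\bar\lambda. \tag{11}
$$
For fixed $\lambda$ the left side is affine in $a_i$, so three cases suffice.

- If $a_i=0$, then $\Phi_i\le-u_0+\xi\lambda\le0$.
- If $a_i=1$ and $X_i=0$, then $\Phi_i\le u_1+\alpha u_0\le\chi s(\lambda)=-\chi G_i$.
- If $a_i=X_i=1$, then $\bar\lambda(\Phi_i+\chi D)=u_0u_1+u_1\nu(\bar\lambda)-u_0r(\bar\lambda)\le0$ by (9).

By perfect recall, agent $i$ knows $W_i$. Hence (2) gives $\mathbb E[W_ia_iG_i]\ge0$, and so
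$$
\mathbb E[W_i\Phi_i]\le\mathbb E[W_i(\Phi_i+\chi a_iG_i)].
$$
Since $W_i\le N^{ku_1}$ and $\Phi_i,G_i$ are bounded, (10) and (11) show that the right side is at most $e^{-\Omega(N)}$. Thus $\mathbb EW_i(t')\le1+\xi+o(1)$. By Jensen's inequality, the exponential in the statement is at most $\frac1N\sum_iW_i(t')$. ∎

**Lemma 5.** *Let $0<c<\kappa$ and $0<x<1/3$, and put $H=N^{c(1-3x)}$. Then $\mathbb P(\tau>H)\to1$, uniformly over persuasive schemes.*

*Proof.* Choose $\eta\in(0,g_0/2)$ small and $\bar\lambda$ close to $\lambda^*$, so that $u_0=c(g_0-2\eta)$ and $u_1=c(g_1+2\eta)$ satisfy (9). With
$$
\psi=g_1\bar a-g_0(1-\bar a),
$$
the integrand in Lemma 4 is $c(\psi+2\eta)$. Let $\ell=\eta^{-1}\log N$. Apply Markov's inequality to each of the $O(H\log N)$ intervals in $[t_0,H]$ with integer endpoints and length at most $\ell$. With probability $1-o(1)$, every $[t,t']\subseteq[t_0,H]$ of length at most $\ell$ then satisfies
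$$
\int_t^{t'}(\psi+2\eta)\le(1-2x)\log N+O(1). \tag{12}
$$

Fix $0<\delta<\min(\eta/\beta_{\mathtt P},\,y_0e^{-\gamma t_0})$. The process $e^{\gamma t}y(t)$ has nonnegative drift, so $y(t_0)>\delta$ with probability $1-o(1)$. Let $\zeta$ be the first time after $t_0$ at which $Y\le N^x$. While $N^x<Y\le\delta N$, (5) shows that the drift of $\log Y$ is at least
$$
\beta_{\mathtt P}(1-\delta-(1-\alpha)\bar a)-\gamma-O(N^{-x})\ge-\psi-\eta .
$$
Up to time $\zeta$, the jumps and the predictable variation rate of $\log Y$ are $O(N^{-x})$. By Bernstein's inequality and a union bound, its martingale part oscillates by $O(1)$ on all subintervals of $[t_0,\zeta\wedge H]$ of length at most $\ell$, with probability $1-o(1)$. On each such interval where $y\le\delta$, (12) then gives
$$
\log\frac{Y(t')}{Y(t)}\ge\eta(t'-t)-(1-2x)\log N-O(1). \tag{13}
$$

Suppose these events hold and $\zeta\le H$. Let $t$ be the last time before $\zeta$ at which $y$ enters $[0,\delta]$, so that $Y(t)=\lfloor\delta N\rfloor$. If $\zeta\le t+\ell$, take $t'=\zeta$. The left side of (13) is then $-(1-x)\log N+O(1)$, a contradiction. Otherwise take $t'=t+\ell$. The left side is nonpositive and the right side is $2x\log N-O(1)$, again a contradiction. Hence $\tau\ge\zeta>H$. ∎

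### B. A Scheme with Synchronized Alarms

Jensen's inequality in Lemma 4 is an equality when all agents are alarmed together. We therefore use an alarm process that is usually private and informative, but occasionally common to everyone and unrelated to the epidemic. It has the same law in both cases.

Fix $\underline\lambda\in(0,\lambda^*)$ and $\eta\in(0,g_1/2)$. In this subsection $\omega,\nu,r$ are evaluated at $\underline\lambda$, and $r>0$ by Assumption 3. Put
$$
v_0=g_0+2\eta,\qquad v_1=g_1-2\eta,\qquad c=r/v_1-\nu/v_0. \tag{14}
$$
Then $c>\kappa$, and $c\to\kappa$ as $\underline\lambda\uparrow\lambda^*$ and $\eta\downarrow0$.

Give each agent a recovery clock and a unit Poisson process of points $(t,u)$ in $\mathbb R_+^2$. A susceptible agent is infected at a point with $u\le(1-(1-\alpha)a_i)\lambda$. The *private alarm* is the following Markov chain $(b_i,Z_i)$, where $b_i$ is the alarm and $Z_i$ is a hidden proxy for infection.

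| Transition of $(b_i,Z_i)$ | Rate |
|---|---|
| $(0,0)\to(1,1)$ | $\underline\lambda$ |
| $(0,0)\to(1,0)$ | $\underline\lambda\omega$ |
| $(1,0)\to(1,1)$ | $\alpha\underline\lambda$ |
| $(1,1)\to(1,0)$ | $\alpha\underline\lambda\omega$ |
| $(1,0)\to(0,0)$ and $(1,1)\to(0,0)$ | $r$ |

The variable $Z_i$ jumps up at the agent's points with $u\le(1-(1-\alpha)b_i)\underline\lambda$. It jumps down at the agent's recovery clock, which is consistent because $\alpha\underline\lambda\omega+r=\gamma$. The remaining choices use independent clocks and coins. The sender need not observe any clocks: the joint process is a Markov jump process, so it can sample the auxiliary transitions conditionally on the observed jumps of $X$.

The alarm $b_i$ is itself a Markov chain, switching on at rate $\nu$ and off at rate $r$. When it switches on, the odds of $Z_i=0$ to $Z_i=1$ are $\omega:1$. These odds are stationary while it stays on, and the exit rate does not depend on $Z_i$. Hence, starting from $(0,0)$,
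$$
\mathbb P\big(Z_i(t)=1\mid b_i(u),\,u\le t\big)=\frac{b_i(t)}{1+\omega}. \tag{15}
$$

A round has constants $\delta,\varepsilon>0$ and $t_1+1<t_2$, and a horizon $T=O(\log N)$. Agents who are not informed protect exactly when alarmed.

1. *Waiting.* The sender publishes $X$, so that all agents are informed, until $y\in\{0\}\cup[y_1,y_{\mathtt U}]$, where $y_1=g_0/(4\beta_{\mathtt P})$. If $y>0$, publication stops and the clock is reset to zero.
2. *Warm-up.* Each agent infected at time zero is alarmed until its first recovery. No other alarms are sent before $t_1$. An agent whose initial infection lasts beyond $t_1$ is called *late*.
3. *Genuine mode, chosen at $t_1$ with probability $1-\varepsilon$.* Each agent who is not late is *enrolled* independently with probability $\delta$, and is told so. It then receives its private alarm, started at $(0,0)$. The others continue as in the warm-up.
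4. *Covert mode, chosen otherwise.* All agents who are not late are told that they are enrolled. They receive one common alarm $b$, which has the law of $b_i$ and is independent of everything else. Late agents become informed at $t_1$. From $t_2$ onward, every infected agent becomes informed for the rest of the round.

The round ends at time $T$.

**Lemma 6.** *For sufficiently small $\delta$ and then sufficiently large $t_1$, there is a constant $\varepsilon>0$ such that the round is persuasive for all large $N$.*

*Proof.* Fix $\lambda'\in(\underline\lambda,\lambda^*)$ and $\bar\lambda>\lambda^*$ with $\gamma s(\bar\lambda)>\bar\lambda D$. The first two steps concern the genuine mode, including the warm-up.

*Force of infection.* Let $\mathcal E$ be the event that $\lambda\le\bar\lambda$ on $[0,T]$ and $\lambda\ge\lambda'$ on $[t_1,T]$. Let $\mathcal G_i$ be generated by all clocks, points and coins of agent $i$. These determine its messages. We claim that
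$$
\mathbb P(\mathcal E\mid\mathcal G_i)\ge1-o(1),\quad\text{with a deterministic error term.} \tag{16}
$$
Agent $i$ contributes at most $1/N$ to $y$. The martingale part of the remainder is driven by clocks independent of $\mathcal G_i$. By Doob's inequality, its supremum on $[0,T]$ is conditionally $O(\sqrt{T/N})$ in $L^2$. The following statements therefore hold with conditional probability $1-o(1)$.

The drift of $y$ is at most $\beta_{\mathtt U}y(y_{\mathtt U}-y)$, so $y\le y_{\mathtt U}+o(1)$ throughout. No susceptible agent protects before $t_1$. The drift is then bounded below by a positive constant on $[y_1/2,y_1]$, so $y(t_1/2)\ge y_1-o(1)$.

If $e^{-\gamma t_1/2}\le\delta$, the law of large numbers gives $\bar a\le3\delta$ on $[t_1/2,T]$. Fix $y'$ with $\max(y_1,\lambda'/\beta_{\mathtt U})<y'<y_{\mathtt U}$. For $y\in[y_1/2,y']$ and small $\delta$, the drift is at least
$$
\beta_{\mathtt U}(y-3\delta)(1-y-3\delta)-\gamma y,
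$$
which is bounded below by a positive constant. For large $t_1$, the prevalence is thus at least $y'-o(1)$ on $[t_1,T]$. Since $\lambda\ge\beta_{\mathtt U}(y-3\delta)$, this proves (16) for small $\delta$.

*Strict incentives.* An agent alarmed because of its initial infection has $G_i=D$. For an enrolled agent on $\mathcal E$, we have $X_i\ge Z_i$, and hence $G_i\ge Z_iD-(1-Z_i)s(\lambda')$. When its alarm is on, (15) and (16) give
$$
\mathbb E[G_i\mid\mathcal H^i_t]\ge\frac{D-\omega s(\lambda')}{1+\omega}-o(1).
$$
The fraction is positive because $\omega=D/s(\underline\lambda)$ and $s(\lambda')<s(\underline\lambda)$.

Now consider an agent whose alarm is off. Whenever it is not enrolled, let $Z_i$ indicate its initial infection. Let $\bar X_i$ start at $X_i(0)$, jump to one at all points with $u\le\bar\lambda$, and jump to zero at the recovery clock. On $\mathcal E$ we have $X_i\le\bar X_i$.

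Condition on enrollment and on the path of $(a_i,Z_i)$ up to $t$, which together determine the agent's messages. At the last downward jump of $Z_i$, or at time zero if there is none, $\bar X_i=0$. Since then, the conditioning reveals nothing about the recovery clock, and it only excludes some infection points. So $\bar X_i$ has evolved as a two-state chain with upward rate at most $\bar\lambda$ and downward rate $\gamma$. It equals one with probability at most $\bar\lambda/(\bar\lambda+\gamma)$. By (16),
$$
\mathbb E[G_i\mid\mathcal H^i_t]\le\frac{\bar\lambda D-\gamma s(\bar\lambda)}{\bar\lambda+\gamma}+o(1),
$$
and this fraction is negative. Thus every recommendation in the genuine mode is optimal by a margin $\sigma>0$ that does not depend on $N$.

*Adding the covert mode.* The modes coincide before $t_1$. Afterwards, informed agents satisfy (2), and agents who are neither enrolled nor informed know that the mode is genuine.

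Consider an enrolled agent who is not informed. Its warm-up history and alarm path have the same joint law in both modes. The requirement of not having been informed can only lower their probability in the covert mode. The posterior odds of that mode are therefore at most $\varepsilon/((1-\varepsilon)\delta)$ after every history. Since $|G_i|$ is bounded, a small constant $\varepsilon$ preserves (2). ∎

**Lemma 7.** *Suppose $c\ne0$ in (14) and $t_1$ is sufficiently large. There are a constant $t_2$ and a horizon $T=O(\log N)$ such that, in the covert mode, $\mathbb P(\tau\le T)=\Omega(N^{-\max(c,0)})$.*

*Proof.* Define
$$
\Sigma(t)=\int_{t_2}^t\big(v_0(1-b)-v_1b\big),
$$
and let $\theta$ be the first time at which $\Sigma=-\log N$. Call a path of $b$ *favorable* if $b=1$ on $[t_1+1,t_2]$, $\theta\le T$, and $\Sigma\le0$ on $[t_2,\theta]$.

*Probability of a favorable path.* The first requirement has positive probability independent of $N$, and we condition on it.

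If $c<0$, the ergodic theorem gives $\Sigma(t)/t\to cv_0v_1/(r+\nu)<0$. For small $\mu\in(0,v_1)$, the supremum of $\Sigma(t)+\mu(t-t_2)$ is therefore finite almost surely. By making the first on-period long, we see that it equals zero with positive probability. With $T=t_2+\mu^{-1}\log N$, the path is favorable with probability $\Omega(1)$.

If $c>0$, change the rates after $t_2$ to
$$
\tilde\nu=\nu+cv_0=rv_0/v_1,\qquad \tilde r=r-cv_1=\nu v_1/v_0 .
$$
Since $\tilde r/v_1-\tilde\nu/v_0=-c$, the previous case applies to the new law and determines $T$. On $[t_2,\theta]$ the path starts and ends in the on state, and $\tilde\nu\tilde r=\nu r$. The jump factors in the likelihood ratio of the old law to the new law therefore cancel. The ratio equals $e^{c\Sigma(\theta)}=N^{-c}$. Hence the path is favorable with probability $\Omega(N^{-c})$.

*Extinction along a favorable path.* Fix such a path. Let $\iota(t)$ be the proportion of informed agents, and let $\zeta$ be the first time from $t_1$ onward with $\iota>\eta/\beta_{\mathtt P}$. From $t_1+1$ onward all infected agents protect. Before $\zeta$, we also have $\bar a\ge b(1-\eta/\beta_{\mathtt P})$. The drift of $y$ is then at most
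$$
y\big(g_0(1-b)-g_1b+\eta\big)=y\big(v_0(1-b)-v_1b-\eta\big).
$$
With $d:=e^{-v_1(t_2-t_1-1)}$, this gives
$$
\mathbb E[y(t)\mathbf 1\{t\le\zeta\}]\le d\,e^{\Sigma(t)-\eta(t-t_2)},\qquad t_2\le t\le\theta. \tag{17}
$$
An informed agent is late, or was infected at time $t_2$, or became infected afterwards. New infections occur at rate at most $\beta_{\mathtt P}Y$. Since $\Sigma\le0$, (17) yields
$$
\mathbb E\,\iota(\theta\wedge\zeta)\le e^{-\gamma t_1}+d+\beta_{\mathtt P}d/\eta .
$$
For large $t_1$ and then large $t_2$, Markov's inequality gives $\mathbb P(\zeta\le\theta)\le1/4$. By (17), we also have $\mathbb P(Y(\theta)>0,\ \theta<\zeta)\le Nde^{\Sigma(\theta)}=d\le1/4$. The epidemic is thus extinct at $\theta$ with probability at least $1/2$. ∎

### C. Optimal Extinction Time

The two bounds combine to give our main result.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3 hold, and let $\kappa$ be given by (8). Then*
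$$
\tau_N^\star=\begin{cases}\Theta(\log N),&\kappa<0,\\[2pt] N^{\kappa+o(1)},&\kappa\ge0.\end{cases}
$$
*The same statement holds for $J_N^\star$.*

*Proof.* Lemma 2 gives $J_N^\star=\Theta(\tau_N^\star)$ and $\tau_N^\star=\Omega(\log N)$. For $\kappa>0$, Lemma 5 gives $\tau_N^\star\ge N^{\kappa-o(1)}$.

For the upper bounds, we first bound the waiting phase. When $0<y<y_1$, no susceptible agent protects, because $s(\lambda)\ge s(\lambda^*)>0$. By (7), the drift of $f(Y)$ is then at least $g_0/(4(m_0+2))$, while $0\le f\le\log N+1$. When $y>y_{\mathtt U}$, the drift of $y$ is at most $-\gamma y_{\mathtt U}(1-\beta_{\mathtt P}/\beta_{\mathtt U})$. The expected waiting time is therefore $O(\log N)$ from every state.

Now repeat the rounds of Section V-B. The scheme is persuasive by Lemma 6. By Lemma 7, each round ends the epidemic with conditional probability $\Omega(N^{-\max(c,0)})$. Thus
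$$
\tau_N^\star=O\big(N^{\max(c,0)}\log N\big).
$$
If $\kappa<0$, choose $c<0$ in (14). If $\kappa\ge0$, let $c\downarrow\kappa$. ∎

**Remark 3.** Lemmas 4 and 5 do not use the full strength of the second condition in Assumption 3. They need only $s(\lambda^*)>0$, which is Assumption 2 of [7]. When uninformed agents are willing to protect, Theorem 2 still gives a polynomial upper bound for $\gamma>\alpha\beta_{\mathtt P}$, but we have not determined the exact exponent.

## VI. Numerical Results

We evaluate the formulas at $\alpha=0.45$, $\beta_{\mathtt P}=0.5$, $\beta_{\mathtt U}=0.65$, $L=80$ and $C_{\mathtt P}=25$, as in the first static example of [7]. That example corresponds to the first row below, which follows from Theorem 2. The other rows satisfy Assumption 3 and follow from Theorem 3. All values are rounded.

| $\gamma$ | $C_{\mathtt U}$ | $\mu_{\mathtt S}^{\min}$ | $\kappa$ | $\tau_N^\star$ |
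|---|---|---|---|---|
| 0.20 | 32 | $-2.03$ | not applicable | $e^{(0.0067+o(1))N}$ |
| 0.25 | 28 | 0.35 | 4.83 | $N^{4.83+o(1)}$ |
| 0.30 | 28 | 0.64 | 1.05 | $N^{1.05+o(1)}$ |
| 0.30 | 32 | 0.15 | $-0.56$ | $\Theta(\log N)$ |
| 0.40 | 28 | 0.87 | $-0.89$ | $\Theta(\log N)$ |

With public prevalence, the time is exponential in every row. The third and fourth rows show that, with hidden prevalence, a modest increase in the penalty $C_{\mathtt U}$ can change the optimal order from polynomial to logarithmic. These are asymptotic statements, and the constants in our constructions may be large.

## VII. Conclusions

We studied eradication of SIS epidemics by persuading myopic Bayesian agents who have perfect recall and prefer protection when infected. On undirected networks, persuasion achieves polynomial extinction time whenever a mandate is below the spectral threshold by a fixed margin. In a well-mixed population, it attains the threshold of the mandate, which is impossible when the prevalence is public. When uninformed agents do not protect, the optimal exponent is $\max(\kappa,0)$, and it is approached by occasionally synchronizing everyone's alarms.

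Our constructions rely on commitment, on exact observation of infection states, and on agents not comparing their signals. Relaxing these conditions remains open, as do forward-looking agents, the critical case $\gamma=\alpha\beta_{\mathtt P}$, and the exact exponent on general networks.
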